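\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\src}{\operatorname{src}}
\newcommand{\own}{\operatorname{own}}
\newcommand{\wrt}{\operatorname{wr}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\HAck}{\mathbf{F}_{\omega^\omega}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qfin}{q_{\mathrm{fin}}}
\newcommand{\jcopy}{\mathsf{copy}}
\newcommand{\jend}{\mathsf{end}}
\newcommand{\jdrop}{\mathsf{drop}}

\title{\textbf{The Cost of One Self-Enabling Transition\\ in Parameterized Unidirectional Rings}}
\author{Claude}
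\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study livelocks of symmetric unidirectional rings, under interleaving semantics, when processes need not be self-disabling. Farahat's product graph method for self-disabling protocols combines a polynomial-time test for livelock freedom with a search that propagates the cycle of one process backward around the ring. The method was claimed to extend to all protocols through a \emph{burst closure}. We show that the extension is unsound: it certifies a protocol with three values and three transitions that livelocks on three processes. None of these numbers can be lowered, and the set of wrongly certified protocols is $\Sigma^0_1$-complete.

We then determine the complexity of the correct backward search. The question is whether, at some ring size, there is a livelock in which \emph{some} process fires at most $N$ times per period. For self-disabling protocols and fixed $N$, this takes polynomial time. For protocols without local cycles, we prove that it is decidable and complete for the hyper-Ackermannian class $\HAck$, for every fixed $N\ge2$. For $N\ge30$, hardness holds for deterministic protocols with \emph{exactly one} self-enabling transition, even when the negative instances have no livelock at all.

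Consequently, no transformation into self-disabling protocols that runs in multiply recursive time and preserves livelock freedom can turn all such livelocks into livelocks of multiply recursive period.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A proof that a ring protocol is self-stabilizing~\cite{dijkstra} has to exclude livelocks from every starting configuration and at every ring size. Local methods for this task usually assume that the protocol is \emph{self-disabling}: a process that has fired must wait for its predecessor to move. We ask how much depends on that assumption.

\paragraph{Background.} In a self-disabling livelock all processes fire equally often, so the execution can be drawn on a torus~\cite{farahat-ebnenasir,ke}. Klinkhamer and Ebnenasir~\cite{ke} used this to prove that livelock detection is $\Sigma^0_1$-complete. Farahat~\cite{farahat} gave a terminating partial algorithm in two phases. The first computes a graph $G^*(T)$ whose emptiness proves the protocol $T$ livelock-free. The second takes a cycle of length $N$ and searches backward, through at most $|T|^{2N}$ walks, for a livelock. For protocols that are not self-disabling, Section~7 of~\cite{farahat} applies the algorithm to the burst closure $\hat T$. Its Theorem~9 and Corollary~10 assert that this captures every livelock of $T$.

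\paragraph{Our observation.} A process that fires twice on one value of its predecessor exposes an intermediate value, and its successor may act on that value. A later process may be scheduled so rarely that it misses values. The number of steps per period can therefore grow and shrink around the ring. The history of a process then behaves like the contents of a lossy channel, and position in the ring plays the role of time.

Bursts have a second effect. They can force a time interval of one process to lie strictly inside the corresponding interval of an earlier process. Since intervals cannot shrink all the way around a ring, a symmetric protocol can force every livelock to contain a designated group of processes. This substitutes for the initial state that a livelock lacks.

\paragraph{Our contribution.} We consider symmetric rings under interleaving semantics. As in Theorem~9 of~\cite{farahat}, protocols have no \emph{local cycles}: no process can fire forever while its predecessor rests. Let $\textsc{Period}_N$ ask for a livelock, at any ring size, in which some process fires at most $N$ times.
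\begin{enumerate}[nosep]
\item \emph{Unsoundness of burst closure.} We give a smallest protocol that has a livelock although $G^*(\hat T)=\emptyset$ (Theorem~\ref{thm:small}). Recognizing such protocols is $\Sigma^0_1$-complete (Theorem~\ref{thm:errors}).

\item \emph{Upper bound.} Whether a given cycle is what some process executes in one period of a livelock is decidable in $\HAck$, and so is $\textsc{Period}_N$ (Theorem~\ref{thm:upper}).

\item \emph{Matching lower bound.} $\textsc{Period}_N$ is $\HAck$-hard for every $N\ge2$. For $N\ge30$ this holds for deterministic protocols with one self-enabling transition (Theorem~\ref{thm:lower}). With no such transition, the problem is polynomial for fixed $N$.

\item \emph{Limits on any repair.} The negative instances of our reduction are livelock-free. Hence no multiply recursive transformation into self-disabling protocols that preserves livelock freedom lets the second phase find all the livelocks of item~3 (Corollary~\ref{cor:transform}). These livelocks also have no multiply recursive cutoff (Corollary~\ref{cor:cutoff}).
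\end{enumerate}

The results of~\cite{farahat} on self-disabling protocols are not affected.

\section{Definitions}
\label{sec:defs}

\subsection{Unidirectional Ring Protocols}

A \emph{protocol} is a set $T\subseteq D^3$ of \emph{transitions} over a finite domain $D$. We put $m=|D|$ and discard unused values, so $m\le3|T|$. The components of $t=(p,o,w)$ are $\pred(t)$, $\own(t)$ and $\wrt(t)$. A ring has processes $P_0,\dots,P_{K-1}$, where $K\ge2$ and indices are taken modulo $K$. In a \emph{step}, a single process $P_i$ that holds $o$ \emph{reads} the value $p$ of $P_{i-1}$ and \emph{writes} $w$, for some $(p,o,w)\in T$. The protocol is \emph{deterministic} if $p$ and $o$ determine $w$.

\begin{definition}[Bursts]
Let $C_p$ be the graph on $D$ with an edge $o\to w$ for each $(p,o,w)\in T$. A \emph{burst} is a nonempty path in some $C_p$. A \emph{local cycle} is a cycle or loop in some $C_p$; \emph{all protocols in this paper are without local cycles}. The \emph{burst closure} $\hat T$ consists of the triples $(p,o,w)$ such that $C_p$ has a burst from $o$ to $w$. A transition $(p,o,w)$ is \emph{self-enabling} if $(p,w,u)\in T$ for some $u$. A protocol with no such transition is \emph{self-disabling}.
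\end{definition}

We write $\mathcal P_1$ for the class of deterministic protocols with exactly one self-enabling transition.

\begin{definition}[Livelock]
A \emph{livelock} is a nonempty finite sequence of steps that returns to its starting configuration. The \emph{row} of $P_i$ is the sequence of transitions it fires. The length of the row is the \emph{local period} of $P_i$. A protocol is \emph{livelock-free} if it has no livelock at any ring size.
\end{definition}

As in the algorithm of~\cite{farahat}, no legitimacy predicate is part of the input. One may regard the configurations with no enabled process as legitimate.

\subsection{Sources and Histories}

To analyze a livelock, we repeat it in both directions of time and identify each step with the integer time at which it occurs. The \emph{source} $\src(s)$ of a step $s$ of $P_i$ is the last step of $P_{i-1}$ before $s$.

\begin{lemma}[Activity]
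\label{lem:active}
In a livelock every process fires at least twice. In particular, sources exist.
\end{lemma}

\begin{proof}
If $P_{i-1}$ never fires, the row of $P_i$ is a closed walk in some $C_p$ and is therefore empty. Going around the ring, no process fires, a contradiction. A row of length one would be a loop.
\end{proof}

We use three immediate properties.
\begin{enumerate}[nosep,label=(S\arabic*)]
\item The step $s$ reads the value written by $\src(s)$, and $\src(s)<s$. On the steps of one process, $\src$ is non-decreasing and commutes with the shift by one period.
\item If $s'$ is a step of the predecessor and $\src(s)<s'$, then $s<s'$.
\item Suppose an injection between two shift-invariant sets of steps commutes with the shift. Then its domain has at most as many elements per period as its codomain. If the two numbers agree, it is a bijection.
\end{enumerate}

The \emph{history} of a process in a finite execution is the word of values it holds, including the first. We write $u\preceq u'$ if $u$ is obtained from $u'$ by deleting letters.

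\begin{definition}[Driving]
A word $u=u_0\cdots u_a$ \emph{drives} $v=v_0\cdots v_n$, written $u\vdash v$, if there are positions $0\le j_1\le\dots\le j_n\le a$ with $(u_{j_l},v_{l-1},v_l)\in T$ for $1\le l\le n$.
\end{definition}

If $u\vdash v$ and $u\preceq u'$, then $u'\vdash v$.

\begin{lemma}[Scheduling]
\label{lem:schedule}
Let $u^0\vdash u^1\vdash\dots\vdash u^r$, where $|u^0|=1$ and $r<K$. Suppose each $P_i$ with $i\le r$ holds the first letter of $u^i$. Then there is an execution in which each of these $P_i$ has history $u^i$ and no other process moves.
\end{lemma}

\begin{proof}
Use induction on $r$. In the execution for $r-1$, insert the $l$th step of $P_r$ while $P_{r-1}$ is at position $j_l$ of its history, keeping the inserted steps in order. The only reader of $P_r$ does not move, so the old steps remain enabled.
\end{proof}

\subsection{The Product Transition Graph}

We recall the construction of~\cite{farahat}. The nodes of $G_\times(T)$ are the pairs $(t,w)\in T^2$ with $\wrt(w)=\pred(t)$. There is an arc $(t,w)\to(t',w')$ when
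\[
\wrt(t)=\own(t'),\quad \wrt(w)=\own(w'),\quad \own(w')=\pred(t),\quad \wrt(w')=\pred(t').
\]
The arc has \emph{$t$-pair} $(t,t')$, \emph{$w$-pair} $(w,w')$ and \emph{witness} $w'$. A set of arcs is \emph{witness-closed} if each of its arcs lies on a cycle within the set, and each of its $w$-pairs is also one of its $t$-pairs. The second condition is \emph{backward closure}. The largest witness-closed set is $G^*(T)$. If $T$ is self-disabling and has a livelock, then $G^*(T)\ne\emptyset$~\cite[Theorem~2]{farahat}.

\subsection{Lossy Channels and Fast-Growing Complexity}

The class $\HAck$ consists of the problems decidable in time $F_{\omega^\omega}(f(n))$ for some multiply recursive $f$, where $(F_\alpha)$ is the fast-growing hierarchy~\cite{schmitz}. The multiply recursive functions are closed under composition and include Ackermann's function and all primitive recursive functions. No $\HAck$-hard problem is decidable in multiply recursive time.

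A \emph{lossy channel system} $\mathcal L$ has a finite set $Q$ of states, distinct states $\qin$ and $\qfin$, a finite alphabet $\Gamma$, and a set of rules. Its configurations are pairs in $Q\times\Gamma^*$. A rule $(q,!a,q')$ leads from $(q,z)$ to $(q',za)$, and a rule $(q,?a,q')$ leads from $(q,az)$ to $(q',z)$. A loss leads from $(q,y)$ to any $(q,z)$ with $z\preceq y$. Reachability is always from $(\qin,\varepsilon)$.

\begin{fact}[Chambart and Schnoebelen~\cite{cs}; see {\cite[Section~6]{schmitz}}]
\label{fact:lcs}
Deciding whether some configuration with state $\qfin$ is reachable is $\HAck$-complete.
\end{fact}

A sequence of words $w_0,w_1,\dots$ is \emph{bad} if $w_r\not\preceq w_{r'}$ whenever $r<r'$. Put $g(x)=x^2+1$ and $h(x)=xg(x)$. Let $(F_{h,\alpha})$ be the fast-growing hierarchy with base function $h$.

\begin{fact}[Schmitz and Schnoebelen~{\cite[Eq.~(37) and Lemma~5.1]{ss}}]
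\label{fact:length}
A bad sequence over $m+1\ge2$ letters with $|w_r|<g^r(n)$ for all $r$ has at most $F_{h,\omega^m}(mn)$ terms.
\end{fact}

If $m$ and $n$ are polynomial in the input size, a running time elementary in this bound gives membership in $\HAck$~\cite[Section~4]{schmitz}.

\section{Livelocks Missed by Burst Closure}
\label{sec:missed}

\subsection{A Smallest Counterexample}

\begin{theorem}[Unsoundness]
\label{thm:small}
The protocol $T=\{(0,0,1),(0,1,2),(1,2,0)\}\in\mathcal P_1$ has a livelock on three processes, but $G_\times(\hat T)$ has no cycle, so $G^*(\hat T)=\emptyset$. In contrast, if a protocol $T$ has a livelock on $K$ processes and $\min(m,|T|,K)\le2$, then $G^*(\hat T)\ne\emptyset$.
\end{theorem}

\begin{proof}
Firing $P_1,P_2,P_1$ gives
\[
002\to012\to010\to020.
\]
The last configuration is a rotation of the first, so three such rounds form a livelock. The closure is $\hat T=T\cup\{(0,0,2)\}$. Both the own and the written value of a witness must occur as pred values, and so lie in $\{0,1\}$. The only possible witness is therefore $(0,0,1)$, which cannot follow itself. Thus $G_\times(\hat T)$ has no cycle.

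For the second statement, if $m\le2$ then an acyclic $C_p$ has no path of length two. If $|T|\le2$, the existence of a row forces $T=\{(p,o,w),(p',w,o)\}$ with $p\ne p'$. In both cases $T=\hat T$ is self-disabling, and \cite[Theorem~2]{farahat} applies.

If $K=2$, cut the repeated livelock into maximal runs of steps by one process. Each run is a burst and gives a transition $\tau_n\in\hat T$. We have $\wrt(\tau_{n-1})=\pred(\tau_n)=\own(\tau_{n+1})$ for all $n$. So $(\tau_n,\tau_{n-1})\to(\tau_{n+2},\tau_{n+1})$ is an arc. These arcs lie on cycles by periodicity, and the $w$-pair of arc $n$ is the $t$-pair of arc $n-1$.
\end{proof}

This refutes Theorem~9(1) and Corollary~10 of~\cite{farahat}. The argument there merges a burst into one transition. In the execution above, $P_2$ reads the value $1$ in the middle of the burst of $P_1$, and merging removes that value.

\subsection{Undecidability Among Certified Protocols}

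\begin{theorem}[Wrong certificates]
\label{thm:errors}
Livelock existence is $\Sigma^0_1$-complete for deterministic protocols $T$ with $G^*(\hat T)=\emptyset$ and bursts of length at most two.
\end{theorem}

\begin{proof}
Livelocks can be enumerated. For hardness we reduce from livelock existence for deterministic self-disabling protocols $S\subseteq D^3$, which is $\Sigma^0_1$-complete~\cite{ke}. Add values $v^\circ,v^\bullet$ for each $v\in D$, and let $T$ consist of
\[
(p,o^\circ,p^\bullet)\ \ (o\ne p),\qquad (p,p^\bullet,p^\circ),\qquad (p^\bullet,o,w)\ \ \bigl((p,o,w)\in S\bigr).
\]
This protocol is deterministic and its bursts have length at most two. Call a process \emph{main} if its value is in $D$, and a \emph{helper} otherwise. A $t$-pair of main transitions needs a witness from some $p^\bullet$ to some $r^\bullet$, and $\hat T$ has none. A $t$-pair of helper transitions has a $w$-pair of main transitions, so it fails backward closure. Hence $G^*(\hat T)=\emptyset$.

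Given a livelock of $S$, place a helper before each process. Start it at $r^\circ$, where $r$ is the last value read in the row of that process. Replace each step $(p,o,w)$ by three: the helper enters $p^\bullet$, the process fires, and the helper enters $p^\circ$. These steps are enabled because cyclically consecutive transitions of a row of $S$ read different values. We obtain a livelock of $T$.

Conversely, in a livelock of $T$, main processes and helpers alternate by Lemma~\ref{lem:active}. By doubling the ring and performing each step in both halves, we may assume there are at least two main processes. A \emph{flash} is the pair of steps by which a helper enters and leaves some $p^\bullet$. Consecutive flashes read different values, so their first steps have different sources. Consecutive steps of a main process also have different sources, and each of these begins a flash.

By (S3), the number of steps or flashes per period never increases along the ring. It is therefore constant, and these source maps are bijections. Let a flash have steps $s_1<s_2$, and let the next flash begin at $s_3$. Then $\src(s_1)\le\src(s_2)<\src(s_3)$, and the outer two are consecutive steps of the predecessor. So $\src(s_1)=\src(s_2)$. In other words, whenever a helper holds $p^\bullet$, its predecessor holds $p$. Deleting the helpers leaves a livelock of $S$.
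\end{proof}

\section{Backward Propagation with Bursts}
\label{sec:upper}

The problem \textsc{Row} asks, given $T$ and a sequence $W$ of transitions, whether $W$ is a row of some livelock. We may assume that $W=t_1\cdots t_N$ with $t_j=(p_j,o_j,o_{j+1})$ and $o_{N+1}=o_1$.

\subsection{Profiles}

A \emph{profile} is a tuple $U=(u_1,\dots,u_N)$ of nonempty words in which each word ends with the first letter of the cyclically next word. We extend $\vdash$ and $\preceq$ to tuples componentwise. Put $U^0=(o_1,\dots,o_N)$. A \emph{chain of size $K$ for $W$} is a sequence
\[
U^0\vdash U^1\vdash\dots\vdash U^{K-1}
\]
in which $U^1,\dots,U^{K-1}$ are profiles and the $j$th word of $U^{K-1}$ ends with $p_j$ for every $j$. We write $u^i_j$ for the $j$th word of $U^i$.

\begin{lemma}[Chains and livelocks]
\label{lem:chain}
$W$ is the row of $P_0$ in a livelock on $K$ processes if and only if it has a chain of size $K$. Under this correspondence, $P_i$ has local period $\sum_j(|u^i_j|-1)$ for $i\ge1$.
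\end{lemma}

\begin{proof}
Shift the start of the livelock so that it ends with the last step of $P_0$. The steps of $P_0$ divide it into $N$ phases. Let $u^i_j$ be the history of $P_i$ in the phase just before $t_j$. These words form a chain.

Conversely, start each $P_i$ at the first letter of $u^i_1$. For $j=1,\dots,N$, apply Lemma~\ref{lem:schedule} to the $j$th components and then let $P_0$ fire $t_j$. Every process returns to its starting value.
\end{proof}

The \emph{code} of a profile is the concatenation of its words with $N-1$ copies of a new separator between them. All codes have equally many separators, so one code embeds in another exactly when the profiles embed componentwise.

\begin{proposition}[All local periods bounded]
\label{prop:easy}
Whether $T$ has a livelock with all local periods at most $b$ is decidable in time $(|T|+2)^{O(b)}$. For self-disabling protocols, this decides $\textsc{Period}_b$.
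\end{proposition}

\begin{proof}
Try every $W$ of length at most $b$. The relevant profiles have codes of length less than $3b$, and $\vdash$ can be tested greedily. So Lemma~\ref{lem:chain} gives a reachability question in a graph of the stated size. In a self-disabling protocol, consecutive steps of a process have different sources. By (S3), local periods cannot increase along the ring, and so they are all equal.
\end{proof}

The self-disabling case is essentially the bound for the second phase in~\cite[Theorem~7]{farahat}.

\subsection{Termination and Complexity}

\begin{theorem}[Upper bound]
\label{thm:upper}
If $W$ has length $N$ and is a row of a livelock, then it is a row of a livelock on at most $2+F_{h,\omega^m}(2Nm^3)$ processes. The problems \textsc{Row} and $\textsc{Period}_N$ are in $\HAck$.
\end{theorem}

\begin{proof}
Choose a chain for $W$ with $K$ least and, subject to this, with least total length.

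\textbf{The words grow slowly.} Consider $u=u^i_j$ with $i\ge1$. Mark its first and last positions. If $i<K-1$, also mark the positions used to drive $u^{i+1}_j$. The marks divide $u$ into segments that share their endpoints. There are at most $|u^{i+1}_j|$ segments if $i<K-1$, and at most one if $i=K-1$.

Suppose that a segment has the same letter at positions $a<b$. Delete positions $a+1,\dots,b$. The new word has the same first and last letter and is still driven by $u^{i-1}_j$. If $i<K-1$, it still drives $u^{i+1}_j$, because any use of position $b$ can move to $a$. This contradicts minimality. So segments have at most $m$ letters, and by induction $|u^{K-r}_j|\le m^r$ for $1\le r<K$.

\textbf{The sequence is bad.} If $U^{i'}\preceq U^i$ with $1\le i<i'\le K-2$, then $U^i\vdash U^{i'+1}$. We could then delete $U^{i+1},\dots,U^{i'}$, contrary to the choice of $K$. So the codes $w_r$ of $U^{K-2-r}$, for $0\le r\le K-3$, form a bad sequence. With $n=2Nm^2$ we have $|w_r|<nm^r\le g^r(n)$. Fact~\ref{fact:length} gives the bound on $K$.

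All chains within these bounds can be enumerated in time elementary in the bound on $K$ and the input size. For $\textsc{Period}_N$, do this for each $W$ of length at most $N$.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

\begin{theorem}[Lower bound]
\label{thm:lower}
For $N\in\{2,30\}$, one can compute in polynomial time, from a lossy channel system $\mathcal L$, a deterministic protocol $T_N$ with bursts of length at most two such that:
\begin{enumerate}[nosep,label=(\alph*)]
\item $T_{30}$ has exactly one self-enabling transition, and $T_2$ has $29$;
\item if $\qfin$ is reachable, then $T_N$ has a livelock in which some process has local period $N$;
\item if $\qfin$ is unreachable, then $T_N$ is livelock-free;
\item in both cases, $G^*(\hat T_N)=\emptyset$.
\end{enumerate}
\end{theorem}

Three consecutive processes will apply one rule of $\mathcal L$ to a stream of letters. Such a group sometimes has to output more letters than it receives. Each letter is therefore padded with ticks, and the self-enabling transition turns two ticks into three. A fixed line of counters connects $\qfin$ back to $\qin$. The main task is to exclude livelocks that avoid this line.

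\subsection{Construction}

Let $\#\notin\Gamma$ be an end marker. Put $c_x=0$ for $x\in\Gamma$, $c_\#=10$, and $k_x=c_x+4$. For each \emph{label} $(q,x)\in Q\times(\Gamma\cup\{\#\})$, take two new bracket symbols and define the words
\[
\sigma_{q,x}=\langle_{q,x}\,(01)^{k_x}\,\rangle_{q,x},
\qquad
\lambda_{q,x}=\langle_{q,x}\,(\alpha\beta\gamma)^{k_x}\,\rangle_{q,x}.
\]
Positions are numbered from $0$. We call $\sigma_{q,x}$ an \emph{$x$-frame}. It has length $10$ if $x\in\Gamma$ and length $30$ if $x=\#$.

The domain is a disjoint union of \emph{sorts}, and no transition changes the sort of a process. Equal symbols in different sorts are different values. Some values \emph{display} one frame symbol; this is only a device for describing transitions.

\paragraph{Feeder.} Its values are the symbols of the words $\sigma_{q,x}$. If its predecessor displays a symbol that the feeder does not hold, the feeder writes that symbol.

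\paragraph{Amplifier.} Its values are the symbols of the words $\lambda_{q,x}$, and it reads only feeder values. On a bracket it writes the same bracket, and on $0$ it writes $\alpha$, in each case provided that this changes its value. On $1$ it has the two transitions
\[
(1,\alpha,\beta)\quad\text{and}\quad(1,\beta,\gamma).
\]

\paragraph{Controllers.} There is one sort for each rule of $\mathcal L$. Suppose the rule leads from $q$ to $q'$. The controller performs a sequence of \emph{jobs}, each with an input letter. There is a job $\jcopy_x$ with input $x$ for each $x\in\Gamma$, and a job $\jend$ with input $\#$. For a rule $!a$, any job may follow any job. For a rule $?a$, there is also a job $\jdrop$ with input $a$, and $J$ may follow $J'$ exactly when
\[
J=\jdrop\iff J'=\jend .
\]

A job $J$ with input $x$ has the values $(J,n)$ for $0\le n\le3k_x+1$. The controller enters $(J,n)$ on reading the amplifier value $\lambda_{q,x}[n]$. It does so from $(J,n-1)$ if $n>0$. If $n=0$, it does so from the last value of any job that $J$ may follow. The displayed symbols are these:
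\begin{itemize}[nosep]
\item if $J\ne\jdrop$, then $(J,c_x+j)$ displays $\sigma_{q',x}[j]$ for $0\le j\le2k_x+1$;
\item for a rule $!a$, the value $(\jend,j)$ displays $\sigma_{q',a}[j]$ for $0\le j\le9$.
\end{itemize}

\paragraph{Counters.} The \emph{reset line} is a sequence of counter sorts. In $T_{30}$ it is $R_1,\dots,R_{61}$, all of modulus $30$. In $T_2$ we insert, between $R_{31}$ and $R_{32}$, further counters of moduli $2,3,\dots,30$ in this order. A counter of modulus $n$ has values $0,\dots,n-1$. It moves from $(j-1)\bmod n$ to $j$ under the following condition:
\begin{itemize}[nosep]
\item $R_1$ must read a controller value that displays $\sigma_{\qfin,\#}[j]$;
\item any other counter must read the value $\min(j,n'-1)$ of the previous counter sort, whose modulus is $n'$.
\end{itemize}
The value $j$ of $R_{61}$ displays $\sigma_{\qin,\#}[j]$. There are no other transitions or displayed symbols.

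\medskip
The protocol has polynomial size. It is deterministic, because different jobs that may follow the same job have different inputs. A feeder is self-disabling by definition. Consecutive transitions of a controller or of $R_1$ read different values. The same holds for each other counter unless $n=n'+1$, in which case exactly its steps into $n-2$ and $n-1$ read the same value.

The self-enabling transitions are therefore $(1,\alpha,\beta)$ and, in $T_2$, one for each inserted modulus $3,\dots,30$. Bursts have length at most two, so there are no local cycles. This proves~(a).

\subsection{Reachability Yields a Livelock}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take a run $(q_0,y_0),\dots,(q_\ell,y_\ell)$ from $(\qin,\varepsilon)$ to state $\qfin$. In its $i$th move, losses turn $y_{i-1}$ into $z_i\preceq y_{i-1}$, and a rule $e_i$ then produces $y_i$. Build a ring from the reset line followed by $\ell$ \emph{stages}. Stage $i$ consists of a feeder, an amplifier and a controller for $e_i$.

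The feeder and amplifier of stage $i$ start at $\rangle_{q_{i-1},\#}$. They pass through the words $\sigma_{q_{i-1},x}$ and $\lambda_{q_{i-1},x}$, respectively, for the successive letters $x$ of $z_i\#$. The controller starts at the last value of $\jend$ and performs the jobs with inputs $z_i\#$. For a rule $?a$ this is possible because $z_i$ begins with $a$. All three return to their starting values. The feeder's history drives the amplifier's, which drives the controller's. The controller displays the frames of $y_i\#$ with state $q_i$. So its history drives that of the next feeder or, if $i=\ell$, a full cycle of $R_1$.

Write $[a,b]$ for the counter history $a,a+1,\dots,b$, reduced by the modulus. We use two phases with the following histories, where $0\le i\le30$.
\[
\begin{array}{l|c|c}
 & \text{first phase} & \text{second phase}\\ \hline
R_{1+i} & [-1,\,29-i] & [29-i,\,29]\\
\text{inserted counter of modulus } n & [-1,-1] & [-1,\,n-1]\\
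R_{31+i} & [29-i,\,29] & [-1,\,29-i]\\
\text{stages} & \text{as above} & \text{at rest}
\end{array}
\]
The two descriptions of $R_{31}$ agree, since $-1\equiv29$.

In the first phase the predecessor of $R_{32}$ rests at $29$. From there through $R_{61}$, the stages and $R_1,\dots,R_{30}$, each history drives the next. Here $R_{61}$ performs a full cycle, which drives the first feeder. In the second phase $R_1$ rests at $29$, and from there to $R_{61}$ each history drives the next. Lemma~\ref{lem:schedule} schedules both phases.

Together they restore every value, and each counter completes exactly one cycle. So $R_1$ has local period $30$, and in $T_2$ the counter of modulus $2$ has local period $2$.
\end{proof}

\subsection{A Livelock Yields Reachability}

Fix any livelock of $T_N$. Every process fires, so every process can read the sort of its predecessor. The ring therefore splits into \emph{units}, each of which is a stage or a complete reset line.

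The last process of a unit displays a sequence of whole frames, each on consecutive values. We say that the unit \emph{emits} these frames, and we identify each with the steps that enter its values. A stage \emph{consumes} a frame with label $(q,x)$ for each job with input $x$, where $q$ is the state at which its rule starts. A reset line consumes a frame with label $(\qfin,\#)$ for each cycle $0,\dots,29$ of $R_1$. We identify a consumed frame with the steps of that job or cycle.

The \emph{origin} of a step $s$ is $\src^3(s)$ for a controller and $\src(s)$ for $R_1$. It is a step of the last process of the previous unit. Feeders and amplifiers write a bracket only by copying it. Hence the origin of the first step of a consumed frame is the first step of an emitted frame with the same label. We call this emitted frame its \emph{match}. In the same way, the origin of its last step is the last step of some emitted frame with that label.

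\begin{lemma}[Conservation]
\label{lem:conserve}
At each unit, matching is strictly increasing. It is a bijection from the $\#$-frames consumed by the unit to those emitted by the previous unit.
\end{lemma}

\begin{proof}
Origins are non-decreasing. If two consecutive consumed frames had the same match, the last step of the earlier one would have the first step of that match as its origin. This is impossible, because that step displays an opening bracket. So matching is strictly increasing. By (S3), for every $x$, a unit consumes at most as many $x$-frames per period as the previous unit emits.

A stage consumes one $\#$-frame and emits one for each job $\jend$, and none for other jobs. In a reset line, each cycle of a counter other than $R_1$ begins by reading $0$ and then $1$. Its steps into $0$ thus have distinct sources, which are steps of the previous counter into $0$. So a reset line emits at most as many $\#$-frames per period as it consumes.

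Going around the ring, all these inequalities for $\#$ are equalities. Now apply (S3).
\end{proof}

The next lemma is the core of the reduction. Appendix~\ref{app:relay} shows its mechanism in a protocol with three transitions.

\begin{lemma}[Nesting]
\label{lem:nest}
The ring contains a reset line.
\end{lemma}

\begin{proof}
Suppose that every unit is a stage.

\textbf{A conserved letter.} We first choose $x\in\Gamma\cup\{\#\}$ such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item some job with input $x$ occurs;
\item every emitted $x$-frame starts at the value $(J,c_x)$ of a job $J$ with input $x$;
\item matching is a bijection on $x$-frames at every stage.
\end{enumerate}
If $\jend$ occurs anywhere, take $x=\#$ and use Lemma~\ref{lem:conserve}. Otherwise $\jdrop$ does not occur either, since it only follows $\jend$. All jobs are then copies, and we take any $x$ satisfying (i). Condition (ii) holds, and each stage emits as many $x$-frames as it consumes. The counting argument of Lemma~\ref{lem:conserve} gives (iii).

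\textbf{Tracing one job.} Put $c=c_x$ and $k=c+4$. Take any job with input $x$, and let $s_0<\dots<s_{3k+1}$ be its steps. By (ii), its match is emitted by a job of the previous controller with input $x$. Let that job have steps $s'_0<\dots<s'_{3k+1}$. The match consists of $s'_c,\dots,s'_{c+2k+1}$.

The amplifier step $a_n=\src(s_n)$ writes $\lambda[n]$, where we omit labels. Define feeder steps by
\[
f_0=\src(a_0),\quad f_{2i-1}=\src(a_{3i-2}),\quad f_{2i}=\src(a_{3i-1}),\quad f_{2k+1}=\src(a_{3k+1}),
\]
for $1\le i\le k$, and put $d_j=\src(f_j)$. Then $f_j$ writes $\sigma[j]$, and $d_j$ enters a value that displays $\sigma[j]$. The sequences $(a_n)$, $(f_j)$ and $(d_j)$ are non-decreasing by (S1). They are strictly increasing because adjacent symbols of $\lambda$ and of $\sigma$ differ.

By definition $d_0=s'_c$. The step $d_{2k+1}$ ends an emitted $x$-frame. It is no later than the origin of the first step of the next consumed $x$-frame. By (iii), that origin begins the next emitted $x$-frame after our match. So $d_{2k+1}$ ends the match itself. The match has exactly $2k+2$ steps, and therefore
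\[
d_j=s'_{c+j}\qquad(0\le j\le2k+1).
\]

\textbf{Two inequalities.} The step $f_{2c}$ is the source of $a_0$ if $c=0$, and of $a_{3c-1}$ otherwise. In both cases (S1) gives
\begin{equation}
\label{eq:left}
s'_{3c}=d_{2c}<f_{2c}<a_{3c}<s_{3c}.
\end{equation}
For the other end we apply (S2) three times.
\begin{itemize}[nosep]
\item Since $\src(s_{3c+8})=a_{3c+8}<a_{3c+9}$, we have $s_{3c+8}<a_{3c+9}$.
\item The step $a_{3c+9}$ writes $\gamma$, so its source writes $1$. That source is at most $\src(a_{3c+10})=f_{2c+7}$, which writes $0$. Hence it is strictly earlier, and $a_{3c+9}<f_{2c+7}$.
\item Since $\src(f_{2c+7})=d_{2c+7}<d_{2c+8}$, we have $f_{2c+7}<d_{2c+8}$.
\end{itemize}
All indices are in range because $k=c+4$. Together these give
\begin{equation}
\label{eq:right}
s_{3c+8}<d_{2c+8}=s'_{3c+8}.
\end{equation}

Call $s_{3c+8}-s_{3c}$ the \emph{width} of the job. By \eqref{eq:left} and \eqref{eq:right}, for every job with input $x$ there is another of strictly greater width. But the execution is periodic, so only finitely many widths occur. This contradicts~(i).
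\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We show that a livelock implies reachability. Take a reset line, which exists by Lemma~\ref{lem:nest}. Let $e_1,\dots,e_\ell$ be the rules of the stages between it and the next reset line, which may be the same one. Matching preserves labels. So these rules form a path $q_0,\dots,q_\ell$ from $\qin$ to $\qfin$.

The reset line emits $\#$-frames, so by Lemma~\ref{lem:conserve} each of these stages consumes and emits them. A \emph{block} is the word over $\Gamma$ spelled by the frames between two consecutive $\#$-frames. We claim that $(q_i,y)$ is reachable for every block $y$ emitted by stage $i$, where stage $0$ means the reset line.

For $i=0$ all blocks are empty. For $i\ge1$, let $z$ be the block consumed between two consecutive jobs $\jend$, and let $y$ be the block between the $\#$-frames they emit. By Lemma~\ref{lem:conserve}, the matches of these two jobs are \emph{consecutive} $\#$-frames of stage $i-1$. They enclose a single block $y'$. Since matching is strictly increasing and preserves labels, $z\preceq y'$. By induction and a loss, $(q_{i-1},z)$ is reachable.

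If $e_i$ is $!a$, the controller copies $z$ and emits $a$ during the second $\jend$, so $y=za$. If $e_i$ is $?a$, its first job after $\jend$ is $\jdrop$ and the others are copies, so $z=ay$. In both cases $(q_i,y)$ is reachable. Taking $i=\ell$ completes the proof.
\end{proof}

\subsection{The Maximal Product Graph Is Empty}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
Suppose that $G\subseteq G_\times(\hat T_N)$ is nonempty and witness-closed. Give each arc the sort of the own values of its $t$-pair. By backward closure, $G$ also has an arc of the sort read by that $t$-pair. Repeating this from any sort leads to a controller.

An arc of controller sort lies on a cycle of $G$. Burst closure adds no controller transitions, so this cycle runs through a whole job. One of its arcs therefore has a $t$-pair that reads $\beta$ and then $\gamma$. The $w$-pair of that arc must be $\bigl((1,\alpha,\beta),(1,\beta,\gamma)\bigr)$. As a $t$-pair, this would need a witness from the feeder value $1$ to itself. There is none, so backward closure fails.
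\end{proof}

\section{Limits on Extending the Algorithm}
\label{sec:limits}

\begin{corollary}[Exact complexity]
\label{cor:complete}
\textsc{Row} is $\HAck$-complete, and so is $\textsc{Period}_N$ for every fixed $N\ge2$. For fixed $N\ge30$, $\textsc{Period}_N$ is $\HAck$-complete on $\mathcal P_1$ and polynomial on self-disabling protocols.
\end{corollary}

\begin{proof}
Combine Fact~\ref{fact:lcs}, Proposition~\ref{prop:easy} and Theorems~\ref{thm:upper} and~\ref{thm:lower}. By Theorem~\ref{thm:lower}(c), each reduction also works for all larger $N$. For \textsc{Row}, use the cycle of the counter of modulus $2$ in $T_2$.
\end{proof}

One might try to replace burst closure by a more elaborate transformation, with a larger domain and longer periods. The next result bounds what this can achieve.

\begin{corollary}[Transformations]
\label{cor:transform}
Let $\Phi$ map $\mathcal P_1$ to self-disabling protocols in multiply recursive time, and suppose it maps livelock-free protocols to livelock-free protocols. Let $b$ be multiply recursive. Then some $T\in\mathcal P_1$ has a livelock with a process of local period $30$, while $\Phi(T)$ has no livelock of local period at most $b(|T|)$.
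\end{corollary}

\begin{proof}
Otherwise, by Theorem~\ref{thm:lower}, $\qfin$ is reachable exactly when $\Phi(T_{30})$ has a livelock of local period at most $b(|T_{30}|)$. Proposition~\ref{prop:easy} decides this in multiply recursive time, contrary to Fact~\ref{fact:lcs}.
\end{proof}

The second phase of~\cite{farahat} examines only local periods up to $|\Phi(T)|^2$, which has a multiply recursive bound. So for every such $\Phi$, it misses one of these protocols.

\begin{corollary}[Cutoffs and imbalance]
\label{cor:cutoff}
For every multiply recursive $b$, some $T\in\mathcal P_1$ has a livelock with a process of local period $30$, while every livelock of $T$ has more than $b(|T|)$ processes and a process of local period greater than $b(|T|)$.
\end{corollary}

\begin{proof}
Otherwise, $\qfin$ is reachable exactly when $T_{30}$ has a livelock in which either the ring size or every local period is at most $b(|T_{30}|)$. State-space search decides the first alternative and Proposition~\ref{prop:easy} the second, both in multiply recursive time. This contradicts Fact~\ref{fact:lcs}.
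\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Self-disabling rings.} Conservation of tokens in a self-disabling livelock is due to Farahat and Ebnenasir~\cite{farahat-ebnenasir}. Our counting arguments apply the same idea to flashes and frames. The undecidability theorem of Klinkhamer and Ebnenasir~\cite{ke} relies on unbounded local periods. It gives no lower bound for $\textsc{Period}_N$, which is polynomial on their protocols. We know of no earlier decidability result or hardness result for this problem without the self-disabling hypothesis.

\paragraph{Relationship to synthesis.} Restricting attention to self-disabling protocols is common in synthesis~\cite{klinkhamer}. Executing bursts atomically only removes schedules, so it preserves livelock freedom. Verification needs the converse implication, which Theorem~\ref{thm:small} refutes.

\paragraph{Lossy channel systems.} Abdulla and Jonsson~\cite{aj} proved reachability decidable, and its complexity was determined in~\cite{cs,ss}. The observation that a quantity which cannot grow suffers no loss on a cycle is also standard for lossy machines; see Mayr~\cite{mayr}.

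\paragraph{Chains of agents that simulate a channel.} The closest technique we know is that of Guillou, Mascle and Waldburger~\cite{gmw}, who prove coverability $\HAck$-complete for broadcast networks with registers. They use one agent for each move of a channel system and interpret missed messages as losses. We adopt this idea, and Theorem~\ref{thm:upper} follows the same minimal-witness scheme as their upper bound. Their agents have an initial state and can send without first receiving. Our processes have no initial state, and in $T_{30}$ all growth passes through one transition. We must also exclude every cyclic behavior of a negative instance, including streams with no end marker and cycles through unreachable states. The frames and Lemma~\ref{lem:nest} serve these purposes.

\paragraph{Cycle rewriting.} A protocol is a cycle rewriting system with rules $po\to pw$, and livelock freedom is its termination. Termination techniques such as those of Sabel and Zantema~\cite{sz} do not assume self-disabling, so they remain sound when burst closure is not.

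\section{Conclusion}
\label{sec:conclusion}

Both phases of the product graph method depend on the self-disabling hypothesis, and one self-enabling transition is enough to show it.

\emph{The freedom test} is unsound after burst closure, already for three transitions (Theorem~\ref{thm:small}).

\emph{The search from a given cycle} can still be carried out exactly for protocols without local cycles (Theorem~\ref{thm:upper}). However, finding a livelock with one local period at most $30$ goes from polynomial time to $\HAck$-complete (Corollary~\ref{cor:complete}). To keep polynomial time, it suffices to fix a bound on the local period of every process (Proposition~\ref{prop:easy}).

\paragraph{Future directions.}
\begin{enumerate}[nosep]
\item \textbf{Both parameters at once.} We reach the least possible local period with $29$ self-enabling transitions, and a single such transition with local period $30$. The complexity of $\textsc{Period}_N$ on $\mathcal P_1$ is left open for $2\le N<30$.
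\item \textbf{Sound uses of burst closure.} Which efficiently checkable conditions on $T$ ensure that $G^*(\hat T)=\emptyset$ implies livelock freedom? By Theorem~\ref{thm:errors}, no decidable condition separates the correct certificates from the wrong ones exactly.
\end{enumerate}

\appendix
\section{Detailed Examples}

\subsection{Nesting with Three Transitions ($m=3$)}
\label{app:relay}

Let $T=\{(1,0,1),(1,1,2),(2,2,0)\}$. The history $0120$ drives itself, so backward propagation of whole histories repeats at once. Nevertheless, $T$ is livelock-free.

In a livelock each process would cycle through $0,1,2$. It enters and leaves $1$ while reading $1$, and it reads $2$ before entering $1$ again. So its stays at $1$ begin during distinct stays of its predecessor at $1$. Counting around the ring shows that this correspondence is a bijection. Each stay ends during a stay of the predecessor, and that stay is earlier than the one in which its next stay begins. So it ends in the stay in which it began. Every stay thus lies strictly inside a longer one, which is impossible in a periodic execution.

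With bursts, a repeated history therefore does not prove a livelock. This is why the profiles of Section~\ref{sec:upper} record timing relative to $P_0$.

\subsection{One Copy Job ($c=0$, $k=4$)}

The table shows a job $\jcopy_x$ when no value is missed.
\[
\begin{array}{l|*{14}{c}}
\text{step } n&0&1&2&3&4&5&6&7&8&9&10&11&12&13\\ \hline
\text{amplifier reads}&\langle&0&1&1&0&1&1&0&1&1&0&1&1&\rangle\\
\text{controller reads}&\langle&\alpha&\beta&\gamma&\alpha&\beta&\gamma&\alpha&\beta&\gamma&\alpha&\beta&\gamma&\rangle\\
\text{controller displays}&\langle&0&1&0&1&0&1&0&1&\rangle&&&&
\end{array}
\]
Step $0$ comes after step $0$ of the previous controller. Step $8$ comes before the amplifier writes its third $\gamma$, and hence before the feeder writes its fourth $0$. The previous controller displays that $0$ only until its own step $8$. So the interval from step $0$ to step $8$ shrinks from one stage to the next, as in \eqref{eq:left} and~\eqref{eq:right}.

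\end{document}
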